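# ONE COUNTER PER ITEM: A SHORT PROOF OF THE PROMOTION SPLIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent can pay rent each time it looks up an item, or pay once to promote the item into its weights, where it crowds the others. The main result of *Promotion Is Rent-or-Buy* is a three-way split. If crowding is billed at purchase, break-even is competitive. If it is billed per query, no irreversible policy is. If promotions can be undone, a bounded ratio returns. We give a short, self-contained proof of the split. The impossibility follows from two inequalities, with no case analysis and no separate treatment of randomness. The demotion guarantee was obtained from a general theorem on task systems, applied to all $2^N$ sets of items. We obtain it from one counter per item and a linear potential. The simpler proof also gives a better ratio: $5$ for pairwise crowding and $2N+1$ for arbitrary monotone crowding, where the earlier bound was exponential in $N$.

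## 1 INTRODUCTION

An agent that keeps looking up the same item will eventually want to write it into its weights. This resembles ski rental, except that purchases interfere: a promoted item *crowds* those already there. Anonymous (2027), which we call the *source*, shows that the available guarantees depend on how crowding is billed and on whether promotion is reversible. Its Theorems 1–3 are together called *the split*, and we keep their numbering.

Two observations shorten the proof. The first concerns irreversible policies. Holding an item exposes such a policy to an unlimited future bill, so a competitive policy must promote that item with probability exactly zero. It then rents forever.

The second concerns reversible policies. Let rent add to an item's credit, and let a conflict between two items remove equal credit from *both*. If the optimum holds both items, it pays for the conflict too. If it does not, one of the two withdrawals moves us toward the optimum. The policy never has to decide which item is to blame.

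The contributions, and what each borrows, are as follows.

1. *The impossibility* (Theorem 2). We keep the source's streams and examine them in the opposite order. This removes its tuned stream lengths, its two case splits, and its separate deterministic and randomized arguments.

2. *The demotion guarantee* (Theorem 3). A three-step rule, adapted from credit-based caching, replaces the configuration metric, its symmetrization, the work function, the tie rule and the imported competitiveness theorem. It also answers two questions the source leaves open: a policy with little memory can have a strong guarantee, and deterministic policies need no exponential dependence on $N$.

The lump result (Theorem 1) was already elementary, and we only condense its proof. The source states its demotion bound for the work-function algorithm, whereas we prove a smaller bound for a different policy. The split needs nothing more. For completeness, Appendix B also proves the clause about that particular algorithm, by the classical argument.

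## 2 RELATED WORK

**Online algorithms.** Break-even rules and rent counters go back to Karlin et al. (1988). The closest ancestor of our rule is Landlord (Young, 2002), which drains the credit of cached files and evicts those that reach zero. Our potential has the form used in its analysis. Subtracting equal amounts from both ends of an edge is the vertex-cover step of Bar-Yehuda & Even (1981). Koufogiannakis & Young (2013) unify these ideas, with a ratio governed by the number of variables in a constraint; our parameter $h$ plays that role. Epstein et al. (2015) let a cache decline a request for a penalty, which corresponds to rent here, and Khare & Young (2012) charge for keeping a file. Our addition is to adapt the credit method to crowding, which is a price on sets of items rather than a capacity limit.

**Memory systems.** The model and the split are due to the source, whose proof is the only earlier one we know. For demotion it uses the $(2n-1)$-competitiveness of the work-function algorithm on $n$-state metrical task systems (Borodin et al., 1992; Chrobak & Larmore, 1998). It also tests a counter heuristic with a fixed assignment of blame, and exhibits streams that defeat it. Theorem 3 shows that this failure does not extend to all counter rules.

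## 3 THE MODEL: RENT, PRICES AND CROWDING

There are $N$ items, and the set $W$ of promoted items starts empty. In each round the policy sees a query $q$, may change $W$, and then serves the query. Serving $q\notin W$ costs rent $r_q>0$. A *one-way* policy only adds to $W$, while a *two-way* policy may also remove items. OPT is the least cost of a schedule of the same kind that knows the stream.

**Lump accounting.** Promoting $i$ costs $B_i(W)>0$, and promoted items are served free. Put $b_i=\min_W B_i(W)$ and $\chi=\max_{i,W}B_i(W)/b_i$.

**Flow accounting.** Promoting $i$ costs $C_i>0$, and demoting it costs $D_i\ge0$. Serving $q$ costs
$$c_q(W)=r_q\,\mathbf 1[q\notin W]+f_q(W).$$
The crowding $f_q(W)\ge 0$, written $\ell\,\Delta E_q(W)$ in the source, is nondecreasing in $W$. It vanishes when $q\notin W$ and when $W=\{q\}$.

**The order of crowding.** Crowding has *order* $h\ge1$ if each $f_q$ is a finite sum of nonnegative, nondecreasing *terms* $g$, where $g(W)$ depends only on $W\cap U_g$ for a set $U_g$ of at most $h$ items. Every instance has order $N$, since $f_q$ can be taken as a single term. The pairwise model in which the source proves its Theorem 3,
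$$f_q(W)=\sum_{k\ne q}\varphi_{qk}\,\mathbf 1[\{q,k\}\subseteq W],$$
has order $2$.

## 4 THE SPLIT: THREE STATEMENTS AND ONE RULE

**Break-even.** This rule promotes $i$ as soon as the rent paid on $i$ reaches $b_i$. Its pessimistic variant waits for $\max_W B_i(W)$.

**Theorem 1 (Lump prices: the ratio is $1+\chi$).** *Under lump accounting, break-even costs at most $(1+\chi)\mathrm{OPT}+\sum_i r_i$, and its pessimistic variant at most $2\chi\,\mathrm{OPT}+\sum_i r_i$. For every $\chi\ge1$, no deterministic one-way policy guarantees a factor below $1+\chi$ on all instances.*

In plain terms, rent costs at most about one optimum and purchases cost at most $\chi$ more (proof in Appendix A.1).

**Theorem 2 (Flow prices: no one-way guarantee).** *Under flow accounting, suppose $\varphi:=f_v(\{v,k\})>0$ for some pair $(v,k)$. For every one-way policy, deterministic or randomized, and all $\Gamma,c\ge0$, some fixed finite stream has*
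$$\mathbb E[\mathrm{cost}]>\Gamma\cdot\mathrm{OPT}+c.$$
*This remains true if each query must be served before moving. It holds in particular for $N=2$ with equal rents and constant prices, on an instance given by two Gaussian classes with shared covariance.*

In plain terms, any chance of promoting $k$ is too risky, and never promoting it is too expensive (proof in Appendix A.2).

**The credit rule.** Item $i$ has a credit $x_i$, initially $0$, and a cap $w_i=C_i+D_i$. On a query to $q$:

1. *Deposit.* Add $r_q$ to $x_q$, ignoring the cap for now.
2. *Withdraw.* For each term $g$ of $f_q$ in turn, compute
$$\tau_g=\min\{t\ge0:\ g(\{i:x_i>t\})\le t\},\tag{1}$$
and replace $x_i$ by $\max(x_i-\tau_g,0)$ for every $i\in U_g$.
3. *Settle.* Replace $x_q$ by $\min(x_q,w_q)$. Promote $q$ if $q\notin W$ and $x_q=w_q$. Demote every member of $W$ whose credit is zero. Then serve the query.

The minimum in (1) exists because $t\mapsto g(\{i:x_i>t\})$ is a bounded, right-continuous step function. For pairwise crowding, step 2 reads: *for each $k\ne q$, subtract $\min(\varphi_{qk},x_q,x_k)$ from both $x_q$ and $x_k$.*

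**Theorem 3 (Flow prices: counters suffice with demotion).** *Under flow accounting with crowding of order $h$, the credit rule satisfies, on every stream,*
$$\mathrm{cost}\le(2h+1)\,\mathrm{OPT}+2\sum_i D_i .$$
*Its ratio is therefore at most $5$ for pairwise crowding and at most $2N+1$ for arbitrary monotone crowding.*

In plain terms, the guarantee depends only on how many items take part in a single conflict (proof in Appendix A.3). Since
$$2N+1\le 2(2^{N+1}-1)\max_i\max(1,D_i/C_i),$$
the rule meets the source's bound for every $N$ and all prices. It stores $N$ numbers besides $W$, and in the pairwise model it takes $O(N)$ arithmetic operations per query. For arbitrary monotone crowding, linear growth in $N$ is unavoidable (Remark 1).

**Conclusion.** The whole split can be proved without any outside theorem. Reversibility is what restores a guarantee, as the source found, and one counter per item is enough to use it. We do not determine whether $5$ is the best deterministic ratio for pairwise crowding.

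## A PROOFS OF THE THREE THEOREMS

### A.1 Theorem 1: lump prices

*Proof. Upper bounds.* Let $i$ be queried $Q_i$ times. Every schedule spends at least $o_i=\min(r_iQ_i,b_i)$ on $i$. A rule with trigger $T_i\ge b_i$ pays rent at most
$$\min(r_iQ_i,\ T_i+r_i)\le (T_i/b_i)\,o_i+r_i.$$
It buys only when $o_i=b_i$, so its purchase costs at most $\chi o_i$. Sum over $i$, using $T_i/b_i=1$ for break-even and $T_i/b_i\le\chi$ for the variant.

*Lower bound.* We use the source's construction. Take two items with a small rent $\varepsilon$ and prices $B_k\equiv\varepsilon$, $B_v(\emptyset)=1$, $B_v(\{k\})=\chi$. Buying $v$ and then $k$ shows that $\mathrm{OPT}\le1+\varepsilon$ on every stream. So if either phase below never ends, the ratio is unbounded.

Query $k$ until the policy promotes something. So far $\mathrm{OPT}\le\varepsilon$, so if the policy now holds $v$, its ratio is at least $1/\varepsilon$. Otherwise it holds $k$ alone. Query $v$ until the policy promotes it, say on the $j$th such query, and put $u=\min(j\varepsilon,1)$. The policy pays at least $\varepsilon+(j-1)\varepsilon+\chi\ge u+\chi$, while $\mathrm{OPT}\le u+\varepsilon$. Its ratio is at least
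$$\frac{u+\chi}{u+\varepsilon}\ge\frac{1+\chi}{1+\varepsilon}.$$
Let $\varepsilon\to0$. Subtracting the slack $\sum_i r_i=2\varepsilon$ from the policy's cost changes neither limit. ∎

### A.2 Theorem 2: no one-way guarantee

*Proof.* Suppose $\mathbb E[\mathrm{cost}]\le\Gamma\,\mathrm{OPT}+c$ on every fixed stream. For $n\ge1$, let $p_n$ be the probability that the policy holds $k$ after $n$ initial queries to $k$.

Append $m$ queries to $v$. A policy holding $k$ pays at least $\min(r_v,\varphi)$ for each of them, while promoting only $v$ serves the whole stream for $C_v+nr_k$. Thus
$$p_n\,m\,\min(r_v,\varphi)\le\Gamma\,(C_v+nr_k)+c\qquad\text{for every }m,$$
so $p_n=0$. The policy therefore almost surely rents on all $n$ queries to $k$. Comparing with promoting $k$ at once gives
$$nr_k\le\Gamma\,(C_k+r_k)+c\qquad\text{for every }n,$$
which is false. The extra $r_k$ covers the convention of serving before moving.

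*Gaussian instance.* Take the classes $\mathcal N(\pm\sqrt\gamma/2,\,1)$ with $\gamma>0$ and equal priors, and charge $\ell>0$ per error. A head containing one class never errs on that class. With both classes, the Bayes head thresholds at $0$, so $\varphi=\ell\,\Phi(-\sqrt\gamma/2)>0$, where $\Phi$ is the standard normal distribution function. Giving the two classes the same positive write and retrieval costs makes the prices constant and the rents equal. ∎

### A.3 Theorem 3: the credit rule

*Proof.* In a round with query $q$, let the *net deposit* $a$ be $r_q$ minus the amount discarded at the cap in step 3. Between rounds $0\le x_i\le w_i$, so $0\le a\le r_q$.

*(i) Deposits and withdrawals cover the cost.* If the rule pays rent, then $x_q<w_q$ after step 3. Nothing was discarded, so the rent equals $a$.

At service time every member of $W$ has positive credit. Credits only fall after step 1, so every member of $W\cap U_g$ had credit above $\tau_g$ when $g$ was processed. Monotonicity and (1) give $g(W)\le\tau_g$.

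Before each promotion of $i$, its credit has climbed from $0$ to $w_i$ since its last demotion, or since the start. The net deposits to $i$ in that interval total at least $C_i+D_i$, which pays for this promotion and the next demotion. Adding rent, crowding and movement,
$$\mathrm{cost}\le\sum_{\text{rounds}}\Big(2a+\sum_g\tau_g\Big).\tag{2}$$

*(ii) The optimum covers deposits and withdrawals.* Let $S$ be the set currently held by an optimal schedule. Put $K=2h+1$ and
$$\Psi=2\sum_{i\in S}(w_i-x_i)+(2h-1)\sum_{i\notin S}x_i .$$
This starts at $0$ and is nonnegative between rounds. In each round let the optimum move first, and then update the credits. For fixed $S$ the potential is affine in $x$, so the net deposit and the withdrawals can be accounted for separately.

*The optimum moves.* Promoting $i$ raises $\Psi$ by at most $2w_i$, and demoting it by at most $(2h-1)w_i$. A promotion and the following demotion thus add at most $K(C_i+D_i)$. Each item has at most one unmatched promotion, which adds at most $2w_i\le KC_i+2D_i$. In total, moves add at most $K$ times their cost, plus $2\sum_iD_i$.

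*A net deposit.* It changes $\Psi$ by $-2a$ if $q\in S$, and by $(2h-1)a$ otherwise. Hence
$$2a+\Delta\Psi\le K\,r_q\,\mathbf 1[q\notin S].\tag{3}$$

*A withdrawal.* At most $h$ credits fall, each by at most $\tau=\tau_g$. We claim that
$$\tau+\Delta\Psi\le K\,g(S).\tag{4}$$
If $\tau\le g(S)$, this follows from $\Delta\Psi\le2h\tau$. If $\tau>g(S)$, some item of $U_g\setminus S$ has credit at least $\tau$. Otherwise a $t$ slightly below $\tau$ would satisfy $g(\{i:x_i>t\})\le g(S)\le t$, contradicting (1). That item loses the full $\tau$, so
$$\tau+\Delta\Psi\le\tau+2(h-1)\tau-(2h-1)\tau=0 .$$

In each round the right sides of (3) and (4) add up to $Kc_q(S)$. Summing over rounds, including the optimum's moves, and using (2),
$$\mathrm{cost}+\Psi_{\text{final}}\le K\cdot\mathrm{OPT}+2\sum_iD_i .$$
Since $\Psi_{\text{final}}\ge0$, the theorem follows. ∎

**Remark 1 (Linear growth is necessary in general).** The paging adversary of Sleator & Tarjan (1985) applies. Take $N\ge2$, $r_i=C_i=1$, $D_i=0$ and $f_q(W)=\mathbf 1[|W|=N]$. Against a deterministic policy, query an item outside $W$ if there is one, and any item otherwise. A round of the first kind costs at least $1$ in rent or promotion. A round of the second kind follows a crowding payment of $1$. So $T$ rounds cost at least $T$.

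Offline, cut the stream into blocks of $N-1$ queries. In each block, hold every item except one that the block does not query. This costs at most $N-1+T/(N-1)$, so no deterministic ratio is below $N-1$.

## B THE WORK-FUNCTION CLAUSE

Nothing above uses this appendix. It proves the source's bound for the policy the source names, by the classical telescoping argument (see Borodin & El-Yaniv, 1998, Chapter 9) and the source's symmetrization.

Let $n=2^N$, $\kappa=\max_i\max(1,D_i/C_i)$ and $d(s,s')=\sum_{i\in s\triangle s'}\max(C_i,D_i)$. Write $c_t$ for the service cost in round $t$, and define
$$\omega_0(s)=d(\emptyset,s),\qquad \omega_t(s)=\min_u\,[\omega_{t-1}(u)+c_t(u)+d(u,s)].$$
Each $\omega_t$ is $1$-Lipschitz, so $\delta_t:=\omega_t-\omega_{t-1}\ge0$.

Starting from $s_0=\emptyset$, the algorithm moves to a minimizer $s_t$ of $\omega_t(s)+d(s_{t-1},s)$ that satisfies $\delta_t(s_t)=c_t(s_t)$. The minimum value is $\omega_t(s_{t-1})$, and any $u$ attaining $\omega_t(s_{t-1})$ in the recursion is such a minimizer. Therefore
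$$d(s_{t-1},s_t)+c_t(s_t)=\delta_t(s_{t-1})+\delta_t(s_t)+\omega_{t-1}(s_{t-1})-\omega_t(s_t).$$
Bound the first two terms on the right by $2\sum_s\delta_t(s)$ and sum over $t\le T$. The total is at most
$$2\sum_s\omega_T(s)-\omega_T(s_T)\le(2n-1)(\mathrm{OPT}_d+\operatorname{diam}d),$$
where $\mathrm{OPT}_d=\min_s\omega_T(s)$ is the optimum with moves priced by $d$.

True moves cost at most their $d$-length. A schedule starting at $\emptyset$ demotes each item no more often than it promotes it, so $\mathrm{OPT}_d\le2\kappa\,\mathrm{OPT}$. The algorithm's true cost is thus at most
$$2(2^{N+1}-1)\,\kappa\,\mathrm{OPT}+(2n-1)\operatorname{diam}d.\qquad∎$$
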